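\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\EER}{EER}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Hiding the Iterates Improves Data Efficiency of Private\\ Convex Learning Beyond Every Budget Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

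\begin{document}
\maketitle

\begin{abstract}
Private gradient methods protect every iterate they compute, and much work has gone into dividing a privacy budget among those iterates. For convex losses these methods are optimal in the worst case, so it has been unclear whether protecting the whole trajectory costs any accuracy. We show that it costs a polynomial factor, and we determine the factor on a natural class of losses. Consider convex losses in dimension $D$ that rise steeply away from an unknown $k$-dimensional subspace. Under zero-concentrated differential privacy with a constant budget, the $k$-dimensional rate becomes attainable at about $\sqrt D$ samples if only the final model must be private. If the iterates must be private, the threshold is about $\sqrt{kD}$, for $k$ up to about $D^{1/4}$. The lower bound allows any noise schedule, momentum, preconditioner or noise correlation, and $\exp(\Omega(D/k^4))$ steps. We match it up to logarithms with a new noisy gradient method that learns its own preconditioner. As a consequence, there are smooth, strongly convex losses on which every method with private iterates and polynomially many steps loses nearly a full factor of the condition number in excess risk.
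\end{abstract}

\section{Introduction}

The standard way to train a model under differential privacy is Private Gradient Descent (PGD), which adds Gaussian noise to each gradient and charges each step to a total privacy budget \cite{bst,abadi}. When data are scarce the noise dominates the error, and it matters how the budget is spent.

One line of work spends it unevenly over time \cite{lee,yu19}. Hong, Wang and Zhou \cite{hwz} explained the benefit by computing the influence of each step's noise on the final loss. Under the Polyak--{\L}ojasiewicz condition, their geometric schedule saves a factor $\ln N$ over the uniform one, where $N$ is the sample size. They also pointed out that the right policy depends on the curvature of the loss, which the learner rarely knows.

All such policies have one feature in common. Their privacy guarantee covers every point at which a gradient is evaluated, although often only the last point is needed. This raises two questions. 1) \emph{How much data does the best such policy need in order to exploit curvature that it does not know in advance?} 2) \emph{Can an algorithm that protects only its final model do with less?}

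Worst-case theory cannot answer them, because noisy gradient descent is minimax optimal for convex and for strongly convex losses \cite{bst}. The hard instances behind that fact are equally flat in all directions. We study losses with at most $k$ flat directions, such as a loss whose Hessian has only $k$ small eigenvalues. We call them \emph{valleys}. The flat directions depend on the data and are not given to the learner.

We answer both questions up to logarithmic factors, in the parameter range of Theorem~\ref{thm:main}. 1) We construct valleys on which the iterates of any accurate algorithm must disclose all $k$ flat directions. With private iterates this takes about $\sqrt{kD}$ samples, however the budget is allocated. 2) We give a noisy gradient method that succeeds with that many samples. 3) An algorithm that hides its iterates needs only about $\sqrt D$ samples. The resulting gap reaches about $D^{1/8}$ in sample size. At a fixed sample size it reaches nearly the condition number in excess risk. To our knowledge these are the first polynomial separations in attainable accuracy between the two kinds of algorithm for convex empirical risk minimization.

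\section{Related Work}

\textbf{Dynamic Policies.}
Budget schedules may be fixed in advance \cite{yu19,hwz} or chosen during training \cite{lee}; see \cite{biccari} for a recent treatment. Noise may also be correlated across steps \cite{ftrl}. These works analyze particular families of policies. Our lower bound assumes only that the iterates are private. Table~\ref{tbl} compares the bounds.

\begin{table}[t]
\centering\small
\caption{Bounds up to logarithmic factors, stated for $\frac R2$-zCDP. The third column is the sample size needed for excess risk $\eps$ on valleys, in units of $G/\sqrt R$. The last column is the excess risk on the smooth, strongly convex family of Corollary~\ref{cor:kappa}, in units of $DG^2/(MN^2R)$. The bound of \cite{hwz} is the one stated there for unconstrained problems. Notation is in Section~\ref{sec:setting}.}
\label{tbl}
\begin{tabular}{llcc}
\toprule
Algorithm & What is private & Sample size & Excess risk\\
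\midrule
PGD, dynamic schedule \cite{hwz} & iterates & -- & $\le\kappa^2$\\
Noisy gradient descent \cite{bst} & iterates & $\le B\sqrt D/\eps$ & $\le\kappa$\\
\midrule
Any algorithm (Theorems~\ref{thm:main}, \ref{thm:lower}) & iterates & $\ge B\sqrt k/\eps+\sqrt{kD}/g$ & $\ge\kappa$\\
Algorithm~\ref{alg} (Theorem~\ref{thm:upper}) & iterates & $\le B\sqrt k/\eps+\sqrt{kD}/g$ & --\\
Localization (Proposition~\ref{prop:hidden}) & output & $\le B\sqrt k/\eps+\sqrt{D}/g$ & $\le1$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Hidden Iterates.}
The last iterate of a noisy method can be much more private than its trajectory \cite{fmtt,chourasia,at}; see also \cite{watkins}. Those results improve the analysis of a given algorithm. They do not rule out a different algorithm with private iterates and the same accuracy.

The closest work to ours is by Menart and Nikolov \cite{mn}. They bound the running time of convex optimizers that receive only private messages about gradients. They use a penalty on a hidden subspace and charge about $D$ nats for each hidden vector, and we borrow both ideas. Their bounds stop at about $D$ distinct queries and do not limit the attainable accuracy.

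\textbf{Geometry and Utility.}
Better rates are known when the constraint set is narrow and public \cite{ttz}, when the loss grows quickly in every direction \cite{ald}, and when the gradients are nearly low-rank \cite{song,li}. The last case has few steep directions, whereas valleys have few flat ones. Yu et al.\ \cite{yu20} argue that gradient perturbation benefits from an averaged curvature; Corollary~\ref{cor:kappa} limits how far such benefits can go. Gaucher et al.\ \cite{gaucher} show that an unknown anisotropic covariance hurts all private mean estimators. Our obstruction affects only algorithms with private iterates.

\textbf{Techniques.}
Our hard loss hides a chain of random directions, following Nemirovski \cite{nem}. The chain is a maximum of differences as in \cite{cjjs}, the wall around it adapts an idea of Bubeck et al.\ \cite{bubeck}, and the smoothing follows \cite{gn}. Our algorithm alternates between making progress and rescaling, in the spirit of Dunagan and Vempala \cite{dv}.

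\section{Private Iterates and Valleys}\label{sec:setting}

\textbf{Notations.}
We minimize $f(\theta)=\frac1N\sum_{i=1}^N f(\theta;x_i)$ over the ball $\Theta=\{\theta\in\RR^D:\|\theta\|\le B\}$. Let $\theta^*$ be a minimizer and $f^*=f(\theta^*)$. The expected excess risk of an output $\hat\theta$ is $\EER=\E f(\hat\theta)-f^*$. If $f$ is $M$-smooth and $\mu$-strongly convex, its condition number is $\kappa=M/\mu$. We write $\|z\|_A^2=z^\top Az$.

\textbf{Assumptions.}
A sample loss may be any convex $G$-Lipschitz function on $\Theta$. It comes with a fixed choice of subgradients of norm at most $G$, which we call its gradient. Two datasets are adjacent if one sample is replaced. Privacy is required on all datasets, and accuracy only on the class under study.

\begin{definition}[zCDP \cite{bs}]
A mechanism is $\rho$-zCDP if, for every $\omega>1$, the R\'enyi divergence of order $\omega$ between its output laws on adjacent datasets is at most $\rho\omega$.
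\end{definition}

As in \cite{hwz}, a budget $R$ means $\frac R2$-zCDP.

\begin{definition}[Private iterates and private output]
A \emph{$T$-step algorithm} chooses $\theta_1,\dots,\theta_T\in\Theta$ in turn and outputs $\theta_T$. After choosing $\theta_t$ it receives the exact value and gradient of every sample loss at $\theta_t$. It has no other access to the data, but its randomness, memory and computation are unrestricted. It has \emph{private iterates} if the sequence $(\theta_1,\dots,\theta_T)$ is $\frac R2$-zCDP. It has a \emph{private output} if $\theta_T$ is $\frac R2$-zCDP.
\end{definition}

A single gradient that spends the whole budget has noise level
\[
\sigma=\frac{2G}{N\sqrt R}.
\]
Suppose a method uses the data only through $\nabla f(\theta_t)+\cN(0,s_t^2I)$, where $\sum_t s_t^{-2}\le\sigma^{-2}$. Then it has private iterates by Lemma~\ref{lem:zcdp}, whatever its update rule. The definition also covers private line searches, adaptive clipping, privatized gradient differences and correlated noise.

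\begin{definition}[Valley]
Let $1\le k\le D$, $0<g\le G$ and $0<\eps\le GB$. The loss $f$ is a \emph{$(k,g,\eps)$-valley} if there is an affine subspace $\cV$ of dimension at most $k$ such that
\begin{equation}\label{eq:valley}
f(\theta)-f^*\ \ge\ g\dist(\theta,\cV)-\eps\qquad\text{for all }\theta\in\Theta .
\end{equation}
\end{definition}

By convexity, \eqref{eq:valley} holds whenever all $\eps$-optimal models lie within distance $\eps/g$ of a $k$-dimensional affine subspace through $\theta^*$. For example, suppose that $f(\theta)-f^*\ge\frac12\|\theta-\theta^*\|_H^2$ on the $\eps$-optimal set, and that all but $k$ eigenvalues of $H\succeq0$ are at least $h$. Then \eqref{eq:valley} holds with $g=\sqrt{h\eps/2}$. Algorithms are given $k$, $g$ and $\eps$, but not $\cV$.

Throughout, $C$ is a sufficiently large absolute constant and $L$ is an integer with
\begin{equation}\label{eq:L}
L\ge C\ln(2kGB/\eps).
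\end{equation}

\section{Data Efficiency with Private and Hidden Iterates}

Let $N^{\rm out}$ be the least sample size at which some algorithm with a private output has $\EER\le\eps$ on every $(k,g,\eps)$-valley. Let $N^{\rm all}$ be the same quantity for $T$-step algorithms with private iterates. Let $T_0=O(kL^5(GB/\eps)^4)$ be the bound on the number of gradients in Algorithm~\ref{alg}.

\begin{theorem}[Sample complexity]\label{thm:main}
Suppose $R\le1$, $k\ge16$, $g\le G/8$, $\eps\le gB/(8k^{3/2})$, $T>T_0$ and $D\ge2^{12}k^4\ln(8kT)$. Then, up to factors $L^{O(1)}$,
\[
N^{\rm out}\asymp\frac{G}{\sqrt R}\left(\frac{B\sqrt k}{\eps}+\frac{\sqrt D}{g}\right),
\qquad
N^{\rm all}\asymp\frac{G}{\sqrt R}\left(\frac{B\sqrt k}{\eps}+\frac{\sqrt{kD}}{g}\right).
\]
\end{theorem}

The first term is the cost of a $k$-dimensional problem. The second is the cost of the steep directions, and it is where the two models differ. We now state the three results behind the theorem. Full proofs are in Appendix~\ref{app:proofs}.

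\subsection{A Lower Bound for Every Allocation Policy}

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose $R\le1$, $g\le G/8$, $D\ge2^{12}k^4\ln(8kT)$ and
\[
N\le\frac{G}{64g}\sqrt{\frac{kD}{R}} .
\]
Put $\Delta=B/k^{3/2}$, and fix $0<\tau\le\Delta/64$ and $0\le\mu\le g\Delta/(2B^2)$. There is a family of datasets whose losses are $\mu$-strongly convex, $(2g/\tau+\mu)$-smooth $(k,g,g\tau/4)$-valleys, such that every $T$-step algorithm with private iterates has
\[
\EER\ge\frac{gB}{4k^{3/2}}
\]
on some member of the family.
\end{theorem}

\begin{proof}[Sketch of proof]
The valley is spanned by random orthonormal vectors $u_1,\dots,u_k$, known to about $gN/G$ samples. The vectors form a chain in which $u_{j+1}$ appears in a gradient only after the algorithm has moved along $u_j$. In an ordinary chain a faint correlation with $u_j$ would suffice, and that discloses little. We surround the chain with a wall that masks the next link until some iterate, with its components along $u_1,\dots,u_{j-1}$ removed, is within $60^\circ$ of $u_j$. The wall is nearly flat along all $k$ vectors, yet its gradients do not reveal the undiscovered ones.

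A successful trajectory therefore carries $\Omega(kD)$ nats about the informative samples. Group privacy allows only $O((gN/G)^2R)$ nats.
\end{proof}

\subsection{Matching the Bound by Learning a Preconditioner}

Plain PGD needs large steps to cross the valley, and large steps amplify the noise in all $D$ directions. Algorithm~\ref{alg} enlarges its steps only along directions that it has seen to be flat. It finds them by running noisy gradient descent on $f(\theta)-\frac12\|\theta-a\|_A^2$, which pushes the iterate \emph{away} from an anchor $a$.

\begin{algorithm}[ht]
\caption{Noisy gradient descent with a learned preconditioner}\label{alg}
\begin{algorithmic}[1]
\State $\eta\gets1/\lceil12L^2(GB/\eps)^4\rceil$,\quad $m\gets L/\eta$,\quad $T_0\gets2kL^2m$,\quad $a\gets0$
\For{$\Gamma=2GB,\ GB,\ GB/2,\dots$ while $\Gamma>\eps$}\Comment{one epoch}
\State $\delta\gets\Gamma/L$,\quad $\lambda\gets k\Gamma/B^2$,\quad $\alpha\gets g^2/(400L^5\Gamma)$,\quad $A\gets\alpha I$
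\State repeat $2kL$ times: $(a,A)\gets\textsc{Probe}(a,A)$
\EndFor
\State \Return $a$
\Statex
\Procedure{Probe}{$a,A$}
\State $\theta_0\gets a$,\quad $Q\gets A+\lambda I$
\For{$t=0,\dots,m-1$}
\State $z_t\gets\theta_t-a$,\quad $d_t\gets\nabla f(\theta_t)+\xi_t-Az_t$ with $\xi_t\sim\cN(0,T_0\sigma^2I)$
\State $\theta_{t+1}\gets\argmin_{\theta\in\Theta}\ \eta\ip{d_t}{\theta}+\frac12\|\theta-\theta_t\|_Q^2$
\If{$\eta\sum_{i\le t}\|z_i\|_A^2\ge\delta$}
\State \Return $\big(a,\ (A^{-1}+\frac\eta\delta\sum_{i\le t}z_iz_i^\top)^{-1}\big)$\Comment{stretch}
\EndIf
\EndFor
\State $a'\gets$ the average of $\theta_0,\dots,\theta_{m-1}$ with weights proportional to $(1+\eta)^{-t}$
\State \Return $(a',A)$\Comment{advance}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Algorithm~\ref{alg} has private iterates and evaluates at most $T_0$ gradients of $f$. It has $\EER\le\eps$ on every $(k,g,\eps)$-valley, provided that
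\[
L^6\sigma\le\min\left\{\frac{\eps}{B\sqrt k},\ \frac{g}{\sqrt{kD}}\right\}.
\]
\end{theorem}

\begin{proof}[Sketch of proof]
The repulsive term amplifies any drift towards $\theta^*$ exponentially, even a drift much weaker than the noise. If the iterate nevertheless stays near the anchor, its weighted average acts as a proximal step of size $1/\lambda$. About $kL$ such steps halve the excess risk. If the iterate escapes, it does so at low loss, and hence along the valley. Stretching along its path then shrinks the determinant of $A$ on the flat subspace by a constant factor, which can happen fewer than $kL$ times. So $\tilde O(k)$ probes suffice, and each needs the gradient only to accuracy about $g$ in the steep directions.
\end{proof}

\subsection{Hidden Iterates}

For comparison we use the localization method of Feldman, Koren and Talwar \cite{fk}, with regularizers accumulated as in \cite{az}. The method is not new; we only need its error on valleys.

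Put $\lambda_j=2^j\eps/(8B^2)$ and $c_0=0$. For $j=1,\dots,L$, define
\begin{equation}\label{eq:loc}
p_j=\argmin_{\theta\in\Theta}\ f(\theta)+\sum_{i=0}^{j-1}\frac{\lambda_i}2\|\theta-c_i\|^2,
\qquad c_j=\tilde p_j+\frac{b_j}{\lambda_j},\qquad b_j\sim\cN(0,9L\sigma^2I).
\end{equation}
Here $\tilde p_j$ approximates $p_j$ to distance $\min\{G/(N\lambda_j),\sqrt{\eps/(8L\lambda_j)}\}$. It is computed by a deterministic, noiseless subgradient method that treats the quadratic terms exactly. This takes polynomially many steps in $N$, $L$ and $GB/\eps$, and those steps stay hidden. The output is the projection of $c_L$ onto $\Theta$.

\begin{proposition}\label{prop:hidden}
Method \eqref{eq:loc} has a private output. It has $\EER\le\eps$ on every $\mu$-strongly convex $(k,g,\eps)$-valley, where $\mu\ge0$, provided that
\[
L^2\sigma\le\frac g{\sqrt D}\qquad\text{and}\qquad L^2\sigma\le\max\left\{\frac{\eps}{B\sqrt k},\ \sqrt{\frac{\mu\eps}{k}}\right\}.
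\]
\end{proposition}

\subsection{Discussion}

\textbf{Sample efficiency.}
Take $g=G/8$ and $\eps=gB/(8k^{3/2})$ in Theorem~\ref{thm:main}. Then $N^{\rm all}/N^{\rm out}$ equals $\sqrt k$ up to logarithms. For polynomial $T$ this reaches $D^{1/8}$ up to logarithms. Algorithm~\ref{alg} uses the same noise level at every step. So on this class, once the preconditioner is learned, no budget schedule can save more than a polylogarithmic factor of data.

\textbf{Ill-conditioned losses.}
Between the two thresholds the gap in risk is much larger than the gap in sample size.

\begin{corollary}\label{cor:kappa}
There is an absolute constant $C_1$ with the following property. Let $R\le1$, $N\ge3$, $\ell=\ln N$ and $\kappa=M/\mu$, and suppose that
\[
N\ge C_1\ell^2\sqrt{D/R},\qquad C_1\ell^{12}\le\kappa\le D,\qquad D\ge C_1\ell^{17}\ln(2T).
\]
Then there are a radius $B$ and a family of datasets with $M$-smooth, $\mu$-strongly convex losses such that, taking suprema over the family,
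\begin{align*}
\sup\EER&\ge\frac{\kappa}{C_1\ell^8}\cdot\frac{DG^2}{MN^2R}&&\text{for every $T$-step algorithm with private iterates,}\\
\sup\EER&\le C_1\ell^8\cdot\frac{DG^2}{MN^2R}&&\text{for method \eqref{eq:loc}.}
\end{align*}
\end{corollary}

The quantity $DG^2/(MN^2R)$ is the reference level against which \cite{hwz} measure their schedules. On this family hidden iterates attain it up to logarithms. Private iterates stay at the worst-case strongly convex rate, although only polylogarithmically many directions are flat.

\textbf{Stochastic gradients.}
Theorem~\ref{thm:lower} uses privacy only through one bound on a Kullback--Leibler divergence. With $\mu=0$ it therefore also applies to clipped stochastic gradients with Poisson sampling rates $q_t$ and noise multipliers $s_t\ge1$, whenever $6\sum_tq_t^2/s_t^2\le R$. See Appendix~\ref{app:sgd}.

\textbf{Limitations.}
The lower bound applies to Gaussian methods however their guarantee is reported. It does not apply to all approximately private algorithms, since stability-based mechanisms can release a subspace on which many samples agree \cite{ss}. Our bounds on $N^{\rm all}$ need not match when $k\gg D^{1/4}$ or $\eps\gg gB/k^{3/2}$. Some limit on $T$ is needed, because a fixed grid of exponentially many points approximately determines the loss. We have not optimized constants or logarithms, and we report no experiments.

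\section{Conclusion}

A trajectory that descends an unknown valley can be forced to reveal every flat direction of the valley, while the final model reveals only one point in it. For convex losses with $k$ flat directions, this raises the sample size threshold from about $\sqrt D$ to about $\sqrt{kD}$. A learned preconditioner attains the larger threshold, and no allocation of the budget goes below it. Whether the gap survives for general approximately private iterates remains open.

\appendix

\section{Preliminaries}

\subsection{Privacy}

\begin{lemma}[\cite{bs}]\label{lem:zcdp}
Adding $\cN(0,s^2I)$ to a statistic of Euclidean sensitivity $c$ is $\frac{c^2}{2s^2}$-zCDP. Parameters add under adaptive composition and are preserved by post-processing. If a mechanism is $\rho$-zCDP, its output laws on datasets that differ in $n$ samples have Kullback--Leibler divergence at most $n^2\rho$.
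\end{lemma}

\begin{lemma}[Packing]\label{lem:pack}
Let $U$ be random, and let the dataset $S_U$ differ from a fixed dataset $S_0$ in at most $n$ samples. Let $Y$ and $Y_0$ be the outputs of an $\frac R2$-zCDP mechanism on $S_U$ and on $S_0$. If $\Pr[(U,Y_0)\in\mathcal E]\le q<1$, then
\[
\Pr[(U,Y)\in\mathcal E]\le\frac{n^2R/2+\ln2}{\ln(1/q)} .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:zcdp}, the divergence of the law of $(U,Y)$ from that of $(U,Y_0)$ is at most $n^2R/2$. By data processing it is at least $\Pr[(U,Y)\in\mathcal E]\ln(1/q)-\ln2$.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}[Spherical caps \cite{ball}]\label{lem:cap}
If $u$ is uniform on the unit sphere of $\RR^d$ and $e$ is a unit vector, then $\Pr[\ip ue\ge t]\le e^{-dt^2/2}$ for $0\le t<1$.
\end{lemma}

The next lemma uses the suffix-averaging argument of Shamir and Zhang \cite{sz}.

\begin{lemma}\label{lem:last}
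Let $c\ge0$. Suppose that for every $1\le i\le j$ and every $w\in\{\theta^*,a_0,\dots,a_{i-1}\}$,
\[
f(a_i)+\tfrac\lambda2\|a_i-w\|^2\le f(w)+\tfrac\lambda2\|a_{i-1}-w\|^2+c .
\]
Then $f(a_j)\le f(w)+\frac{\lambda}{2j}\|a_0-w\|^2+c(1+\ln j)$ for $w\in\{\theta^*,a_0\}$.
\end{lemma}
\begin{proof}
Let $S_l$ be the average of the last $l$ values among $f(a_1),\dots,f(a_j)$. For $l<j$, summing the last $l$ inequalities with $w=a_{j-l}$ gives $S_l\le f(a_{j-l})+c$. Hence $(l+1)S_{l+1}=lS_l+f(a_{j-l})\ge(l+1)S_l-c$. It follows that $f(a_j)=S_1\le S_j+c\ln j$. Summing all $j$ inequalities gives $S_j\le f(w)+\frac\lambda{2j}\|a_0-w\|^2+c$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{The Lower Bound}

\textbf{Construction.}
Let $U=(u_1,\dots,u_k)$ be a uniformly random orthonormal family in $\RR^D$. Let $P_j$ be the projection onto the orthogonal complement of $u_1,\dots,u_j$, with $P_0=I$. Put $\gamma=1/(16k^2)$. The links of the chain are
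\[
\ell_1(\theta)=k\Delta-\ip{u_1}\theta-\Delta/8,\qquad
\ell_i(\theta)=\ip{u_{i-1}-u_i}\theta-\Delta/8\quad(2\le i\le k).
\]
For $1\le j\le k$ define
\begin{align*}
K_j&=\{w:\|w\|\le1,\ |\ip w{u_i}|\le\gamma\text{ for all }i\le j\},
&W_j(\theta)&=\max_{w\in K_j}\ip w\theta,\\
F_j&=W_j+\max\{W_j,\ell_1,\dots,\ell_j\},
&\Phi_j(\theta)&=\min_{p\in\RR^D}\ F_j(p)+\frac{\|p-\theta\|^2}{2\tau}.
\end{align*}
These depend only on $u_1,\dots,u_j$. We have $W_k\le W_j$ and $W_j(\theta)\ge\|P_j\theta\|$.

The function $F_j$ is convex and $\frac52$-Lipschitz. By the standard properties of Moreau envelopes, $\Phi_j$ is convex, $\frac52$-Lipschitz and $\frac1\tau$-smooth, and $F_j-4\tau\le\Phi_j\le F_j$. The minimizer $p$ is characterized by $(\theta-p)/\tau\in\partial F_j(p)$, and this vector equals $\nabla\Phi_j(\theta)$.

Let $n=\lceil8gN/G\rceil\le N$. In the dataset $S_0$, every sample has loss $\frac\mu2\|\theta\|^2$. The dataset $S_U$ adds $\frac{2gN}n\Phi_k$ to the first $n$ of these losses. Every sample loss is $G$-Lipschitz on $\Theta$, because $\frac52\cdot\frac{2gN}n\le\frac58G$ and $\mu B\le G/16$. The empirical loss of $S_U$ is
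\[
f=2g\,\Phi_k+\tfrac\mu2\|\cdot\|^2 ,
\]
which has the stated smoothness and strong convexity.

Say that $\theta$ \emph{hits} $u_j$ if $\ip{u_j}\theta>\frac12\|P_{j-1}\theta\|$. Since $\|P_{j-1}\theta\|^2=\ip{u_j}\theta^2+\|P_j\theta\|^2$,
\begin{equation}\label{eq:nohit}
\text{if $\theta$ does not hit $u_j$, then }\ip{u_j}\theta\le\|P_j\theta\|/\sqrt3 .
\end{equation}

\begin{lemma}\label{lem:shape}
The loss $f$ is a $(k,g,g\tau/4)$-valley. If $\theta\in\Theta$ does not hit $u_k$, then $f(\theta)-f^*\ge g\Delta$.
\end{lemma}
\begin{proof}
Write $\bar\theta=\theta-P_k\theta$. Since $k\gamma^2+\frac14\le1$,
\[
W_k(\theta)\ge\gamma\sum_i|\ip{u_i}\theta|+\tfrac12\|P_k\theta\|=W_k(\bar\theta)+\tfrac12\|P_k\theta\|.
\]
The links take the same values at $\theta$ and $\bar\theta$, so $F_k(\theta)\ge F_k(\bar\theta)+\frac12\|P_k\theta\|$. Apply this to $p$ in the definition of $\Phi_k$ and minimize over the two orthogonal components separately. This gives
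\[
\Phi_k(\theta)\ge\Phi_k(\bar\theta)+\tfrac12\|P_k\theta\|-\tau/8 .
\]
As $\|\bar\theta\|\le\|\theta\|$, we obtain \eqref{eq:valley} with $\cV=\operatorname{span}U$ and $\eps=g\tau/4$.

The point $\theta^\circ=k\Delta\sum_iu_i$ has norm $B$. All links are negative there, and $W_k(\theta^\circ)=\gamma k^2\Delta=\Delta/16$. Hence $f^*\le f(\theta^\circ)\le g\Delta/4+\mu B^2/2\le g\Delta/2$.

If $\theta$ does not hit $u_k$, then $\ip{u_k}\theta\le W_k(\theta)$ by \eqref{eq:nohit}. The average of the links is $\frac78\Delta-\ip{u_k}\theta/k$, so $F_k(\theta)\ge\frac78\Delta$. Thus $\Phi_k(\theta)\ge\frac34\Delta$ and $f(\theta)\ge\frac32g\Delta$.
\end{proof}

\begin{lemma}[The wall hides the rest of the chain]\label{lem:hide}
Let $1\le j<k$. Suppose that $\theta$ does not hit $u_j$, and that $|\ip{u_i}\theta|\le\gamma\|P_j\theta\|$ for all $i>j$. Then $\Phi_k$ and $\Phi_j$ have the same value and gradient at $\theta$.
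\end{lemma}
\begin{proof}
Let $p$ be the minimizer defining $\Phi_j(\theta)$, and let $v=(\theta-p)/\tau$. It suffices to show that $F_k(p)=F_j(p)$ and $v\in\partial F_k(p)$.

For $i>j$, the hypotheses and \eqref{eq:nohit} give
\[
\ell_i(\theta)\le(1/\sqrt3+\gamma)\|P_j\theta\|-\Delta/8\le W_j(\theta)-\Delta/8 .
\]
The function $\ell_i-W_j$ is $\frac52$-Lipschitz, and $\|p-\theta\|\le\frac52\tau$. Since $\frac{25}4\tau\le\Delta/8$, we get $\ell_i(p)\le W_j(p)$. Together with $W_k\le W_j$, this shows that $F_k(p)\le F_j(p)$.

Now apply the subdifferential rules for sums and maxima to $v\in\partial F_j(p)$. They give a probability vector $(\pi_0,\dots,\pi_j)$ and a vector $w\in K_j$ such that the affine function
\[
\Lambda=(1+\pi_0)\ip w\cdot+\sum_{i=1}^j\pi_i\ell_i
\]
has gradient $v$ and satisfies $\Lambda(p)=F_j(p)$.

Consider the orthogonal map that fixes $\operatorname{span}(u_1,\dots,u_j,\theta)$ and negates its complement. It preserves $F_j$ and $\theta$, so it fixes the unique minimizer $p$. Hence $P_jv$ is a multiple of $P_j\theta$. Since $P_jv=(1+\pi_0)P_jw$, the vector $P_jw$ is a multiple of $P_j\theta$ of norm at most $1$. The hypothesis then gives $|\ip w{u_i}|\le\gamma$ for all $i>j$.

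Therefore $w\in K_k$, and $\Lambda\le F_k$ everywhere. Since $F_k(p)\le F_j(p)=\Lambda(p)$, both claims follow.
\end{proof}

\begin{lemma}\label{lem:progress}
Run any $T$-step algorithm on $S_U$. Outside an event of probability at most $1/4$, the following holds: if $\theta_T$ hits $u_k$, then each of $u_1,\dots,u_k$ is hit by some iterate.
\end{lemma}
\begin{proof}
Fix the algorithm's random seed. Consider a simulated run with a counter $j$, initially $1$. When the algorithm chooses $\theta_t$, increase $j$ by one if $j<k$ and $\theta_t$ hits $u_j$. Then answer with $\Phi_j$, for the updated $j$, in place of $\Phi_k$.

The event that the counter equals $j$ when $\theta_t$ is chosen is determined by $u_1,\dots,u_j$. On that event, so is $\theta_t$. Given $u_1,\dots,u_j$, each later $u_i$ is uniform on the unit sphere of a space of dimension at least $D-k$. By Lemma~\ref{lem:cap}, outside an event of probability at most $2kTe^{-(D-k)\gamma^2/8}\le\frac14$, every iterate chosen at counter $j$ satisfies
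\[
|\ip{u_i}{\theta_t}|\le\tfrac\gamma2\|P_j\theta_t\|\qquad\text{for all }i>j .
\]
Then $\|P_k\theta_t\|\ge\frac12\|P_j\theta_t\|$, and so $|\ip{u_i}{\theta_t}|\le\gamma\|P_k\theta_t\|$ for all $i>j$. In particular, $\theta_t$ hits no $u_i$ with $i>j$.

Consequently the updated counter either equals $k$ or satisfies the hypotheses of Lemma~\ref{lem:hide}. All simulated answers are therefore correct, and the simulated run equals the true one. If $\theta_T$ hits $u_k$, it was chosen at counter $k$, so $u_1,\dots,u_{k-1}$ were hit earlier.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal E$ be the event that every $u_j$ is hit by some iterate. On $S_0$ the iterates are independent of $U$. Condition on them and reveal $u_1,\dots,u_k$ in order. Lemma~\ref{lem:cap} bounds the probability of $\mathcal E$ by
\[
\big(Te^{-(D-k)/8}\big)^k\le e^{-kD/10},
\]
where we used $k\le D/10$ and $\ln T\le D/80$.

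The hypotheses give $n\le8gN/G+1\le\frac14\sqrt{kD/R}$. Apply Lemma~\ref{lem:pack} to the sequence of iterates. On $S_U$,
\[
\Pr[\mathcal E]\le\frac{kD/32+\ln2}{kD/10}<\frac12 .
\]
By Lemma~\ref{lem:progress}, the output fails to hit $u_k$ with probability more than $1/4$. By Lemma~\ref{lem:shape}, the average of $\EER$ over $U$ exceeds $g\Delta/4$.
\end{proof}

\subsection{The Upper Bound}

Enlarge $\cV$ to dimension exactly $k$, and let $V$ be the parallel linear subspace. Every estimate below that needs $L$ to be large follows from \eqref{eq:L}. In every epoch, $\Gamma>\eps$ and $0\prec A\preceq\alpha I$.

There are at most $L$ epochs, and hence at most $T_0$ noisy gradients. Each costs $R/(2T_0)$ by Lemma~\ref{lem:zcdp}, so the iterates are private.

\textbf{One step.}
Fix a probe and a comparator $w\in\Theta$. Define
\begin{align*}
\Psi_t&=\tfrac12\|\theta_t-w\|_Q^2-\tfrac12\|a-w\|_Q^2,\\
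h(\theta)&=f(\theta)-f(w)+\tfrac\lambda2\big(\|\theta-w\|^2-\|a-w\|^2\big),\\
e_t&=-\eta\ip{\xi_t}{\theta_t-w}+\tfrac{\eta^2}2\|d_t\|_{Q^{-1}}^2 .
\end{align*}
Projection onto $\Theta$ in the $Q$-norm is nonexpansive, so
\[
\Psi_{t+1}\le\Psi_t-\eta\ip{d_t}{\theta_t-w}+\tfrac{\eta^2}2\|d_t\|^2_{Q^{-1}} .
\]
Use the convexity of $f$ and the identity $2\ip{Az_t}{\theta_t-w}=\|z_t\|_A^2+\|\theta_t-w\|_A^2-\|a-w\|_A^2$. This gives
\begin{equation}\label{eq:step}
\Psi_{t+1}\le(1+\eta)\Psi_t-\eta h(\theta_t)+\tfrac\eta2\|z_t\|_A^2+e_t .
\end{equation}

\textbf{Size of the preconditioner.}
For a probe that ends in a stretch, put
\[
Z=\frac\eta\delta\sum_iA^{1/2}z_iz_i^\top A^{1/2}.
\]
The new matrix is $A^{1/2}(I+Z)^{-1}A^{1/2}$. Each term satisfies $\eta\|z_i\|_A^2\le4\eta\alpha B^2\le\delta$, so the stopping rule gives $1\le\tr Z\le2$.

A stretch therefore divides $\det A$ by at most $e^2$. An epoch has at most $2kL$ stretches, so at most $4kL$ eigenvalues of $A$ lie below $\alpha/e$. Hence, always,
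\begin{equation}\label{eq:trace}
\tr Q^{-1}\le\frac{3D}\alpha+\frac{4kL}\lambda=\frac{3D}\alpha+\frac{4B^2}\delta .
\end{equation}

\begin{lemma}[Noise]\label{lem:noise}
With probability at least $1-\eps/(4GB)$, the following holds in every probe. For $w=\theta^*$, and for $w$ equal to any anchor of the current epoch so far, all partial sums $e_0+\dots+e_t$ are at most $\delta$.
\end{lemma}
\begin{proof}
Condition on the history before the probe, which fixes $Q$ and the comparators. Put $\nu=\eta^2mT_0\sigma^2=2kL^4\sigma^2$. The hypothesis of Theorem~\ref{thm:upper} gives
\[
\nu B^2\le2\delta^2/L^6,\qquad \nu D/\alpha\le800\,\delta/L^2 .
\]
We have
\[
e_t\le\frac{\eta^2}{\lambda}\|\nabla f(\theta_t)-Az_t\|^2+\eta^2\|\xi_t\|^2_{Q^{-1}}-\eta\ip{\xi_t}{\theta_t-w},
\]
and we bound the partial sums of each term by $\delta/3$.

First, $\|\nabla f(\theta_t)-Az_t\|\le G+2\alpha B\le2G^2B/\eps$. So the first terms sum to at most $4\eta L\Gamma(GB/\eps)^4\le\delta/3$.

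Second, let $X=\eta^2\sum_{t<m}\|\xi_t\|^2_{Q^{-1}}$, where we draw all $m$ noise vectors even if the probe stops early. Then $\E X=\nu\tr Q^{-1}$, and $X/\E X$ is a convex combination of $\chi^2_1$ variables. Jensen's inequality gives $\E e^{X/(4\E X)}\le\sqrt2$. Except with probability $\sqrt2e^{-L}$, \eqref{eq:trace} therefore gives
\[
X\le4L\,\E X\le4L\big(2400\,\delta/L^2+8\,\delta/L^6\big)\le\delta/3 .
\]

Third, the last terms are conditionally centered Gaussians whose variances sum to at most $4B^2\nu$. By the exponential maximal inequality, their partial sums stay below $\sqrt{8L\nu B^2}\le\delta/3$, except with probability $e^{-L}$.

There are at most $2kL^2$ probes, each with at most $2kL+1$ comparators. The total failure probability is at most $2kL^2(2kL+3)e^{-L}\le\eps/(4GB)$.
\end{proof}

From now on we work on the event of Lemma~\ref{lem:noise}.

\begin{lemma}[Advance]\label{lem:advance}
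If a probe advances from $a$ to $a'$, then $h(a')\le5\delta$ for each comparator in Lemma~\ref{lem:noise}.
\end{lemma}
\begin{proof}
Multiply \eqref{eq:step} by $\beta_t=(1+\eta)^{-t-1}$ and sum over $t<m$. Since $\Psi_0=0$,
\[
\sum_{t<m}\eta\beta_th(\theta_t)\le-\beta_{m-1}\Psi_m+\frac\eta2\sum_{t<m}\|z_t\|_A^2+\sum_{t<m}\beta_te_t .
\]
We have $\beta_{m-1}\le2^{-L}$ and $-\Psi_m\le2B^2(\alpha+\lambda)\le2\Gamma\big((GB/\eps)^2+k\big)$. So the first term is at most $\delta$. The second is at most $\delta/2$, because the probe did not stretch. The third is at most $\delta$ by summation by parts, since the $\beta_t$ are decreasing and lie in $(0,1)$.

The weights $\eta\beta_t$ sum to $1-\beta_{m-1}\ge\frac12$, and $h$ is convex. Hence $h(a')\le5\delta$.
\end{proof}

\begin{lemma}[Stretch]\label{lem:stretch}
Let the columns of $Y$ be an orthonormal basis of $V$. If a probe with $f(a)-f^*\le\Gamma$ ends in a stretch, then $\det(Y^\top AY)$ is multiplied by at most $e^{-1/6}$.
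\end{lemma}
\begin{proof}
With $w=a$, inequality \eqref{eq:step} reads
\[
\tfrac12\|z_{t+1}\|_Q^2\le\tfrac12\|z_t\|_Q^2-\eta\big(f(\theta_t)-f(a)\big)+\eta\|z_t\|_A^2+e_t .
\]
Sum this, using $\eta m=L$ and $\tr Z\le2$. After any number $t$ of executed steps,
\[
\tfrac12\|z_t\|_Q^2+\eta\sum_{i<t}\big(f(\theta_i)-f^*\big)\le L\Gamma+3\delta\le2L\Gamma .
\]
In particular $\|z_t\|_A\le2\sqrt{L\Gamma}$. Applying \eqref{eq:valley} at $\theta_i$ and at $a$ gives $\dist(z_i,V)\le(f(\theta_i)-f^*+3\Gamma)/g$. Hence $\eta\sum_i\dist(z_i,V)\le5L\Gamma/g$.

Let $r_i$ be the distance from $z_i$ to $V$ in the $A$-norm. It is at most $\|z_i\|_A$, and also at most $\sqrt\alpha\dist(z_i,V)$. So
\[
\eta\sum_ir_i^2\le2\sqrt{L\Gamma}\cdot\sqrt\alpha\cdot\frac{5L\Gamma}g=\frac\delta2 .
\]
Let the columns of $\hat Y$ be an orthonormal basis of $A^{1/2}V$. By Pythagoras,
\[
\tr(\hat Y^\top Z\hat Y)=\tr Z-\frac\eta\delta\sum_ir_i^2\ge\frac12 .
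\]
Since $0\preceq Z\preceq2I$, we have $(I+Z)^{-1}\preceq I-Z/3$. The determinant is therefore multiplied by
\[
\det\big(\hat Y^\top(I+Z)^{-1}\hat Y\big)\le\exp\big(-\tfrac13\tr(\hat Y^\top Z\hat Y)\big)\le e^{-1/6}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show that an epoch which starts with excess risk at most $\Gamma/2$ ends with excess risk at most $\Gamma/4$. The first epoch starts this way, because $f(0)-f^*\le GB$.

Let $a_0,a_1,\dots$ be the successive anchors of the epoch. By Lemma~\ref{lem:advance}, they satisfy the hypothesis of Lemma~\ref{lem:last} with $c=5\delta$. Taking $w=a_0$ shows that every anchor has excess risk at most $\Gamma/2+5\delta(1+\ln(2kL))\le\Gamma$. So Lemma~\ref{lem:stretch} applies to every stretch.

Suppose that $kL$ stretches occur. At that point $\det(Y^\top AY)\le\alpha^ke^{-kL/6}$. Each stretch increases $\|A^{-1}\|$ by at most $4LB^2/\delta$, so also
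\[
\det(Y^\top AY)\ge\alpha^k\big(1+4\alpha kL^2B^2/\delta\big)^{-k}\ge\alpha^k\big(1+k(GB/\eps)^2\big)^{-k}.
\]
These two bounds contradict \eqref{eq:L}.

Hence the epoch has between $kL$ and $2kL$ advances. By Lemma~\ref{lem:last} with $w=\theta^*$, its last anchor has excess risk at most
\[
\frac{4\lambda B^2}{2kL}+5\delta\big(1+\ln(2kL)\big)\le7\delta\big(1+\ln(2kL)\big)\le\Gamma/4 .
\]
The last epoch has $\Gamma\le2\eps$, so the output has excess risk at most $\eps/2$. Outside the event of Lemma~\ref{lem:noise} the excess risk is at most $2GB$, which adds at most $\eps/2$ to the expectation.
\end{proof}

\subsection{Hidden Iterates}

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
The objective defining $p_j$ is $\frac{\lambda_j}2$-strongly convex. Replacing a sample changes it by a $\frac{2G}N$-Lipschitz function. So, given $c_0,\dots,c_{j-1}$, the sensitivity of $p_j$ is at most $4G/(N\lambda_j)$, and that of $\tilde p_j$ is at most $6G/(N\lambda_j)$. Each $c_j$ therefore costs $R/(2L)$, which proves privacy.

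Up to a constant, the objective defining $p_j$ equals
\[
h_j(\theta)=f(\theta)+\frac{\lambda_0}2\|\theta\|^2+\sum_{i=1}^{j-1}\Big(\frac{\lambda_i}2\|\theta-\tilde p_i\|^2-\ip{b_i}{\theta-\tilde p_i}\Big).
\]
We have $\min h_1\le f^*+\eps/16$. The vector $b_j$ is centered and independent of $p_j$ and $\tilde p_j$, so
\[
\E\min h_{j+1}\le\E h_{j+1}(p_j)\le\E\min h_j+\eps/(16L).
\]
Put $X=f(p_L)-f^*$ and $b=\sum_{i<L}b_i$. Then $b\sim\cN(0,s^2I)$ with $s\le3L\sigma$. Drop the quadratic terms of $h_L(p_L)$ and use $\E\ip{b_i}{\tilde p_i}=0$. This gives
\[
\E X\le\eps/8+\E\ip b{p_L-\theta^*}.
\]

Let $V$ be the linear subspace parallel to $\cV$, and let $b_V$ be the projection of $b$ onto it. By \eqref{eq:valley}, $\dist(p_L-\theta^*,V)\le\min\{2B,(X+2\eps)/g\}$. Hence
\[
\ip b{p_L-\theta^*}\le\|b_V\|\,\|p_L-\theta^*\|+\frac{X+2\eps}{16}+2B\Big(\|b\|-\frac g{16}\Big)_+ .
\]
The first hypothesis gives $s(\sqrt D+\sqrt{2L})\le g/16$. By Gaussian concentration, the last term has mean at most $2Bse^{-L}\le\eps/16$.

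The first term is at most $2B\|b_V\|$. If $\mu>0$, it is also at most $X/4+2\|b_V\|^2/\mu$. Since $\E\|b_V\|^2\le ks^2$, the second hypothesis bounds its mean by $\E X/4+\eps/16$.

Altogether $\frac{11}{16}\E X\le\frac6{16}\eps$. Replacing $p_L$ by the projection of $c_L$ adds at most $G(G/N+\E\|b_L\|)/\lambda_L\le2G^2/\lambda_L\le\eps/16$. So $\EER\le\eps$.
\end{proof}

\subsection{Sample Complexity and the Condition Number}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Theorem~\ref{thm:upper} and Proposition~\ref{prop:hidden}. Theorem~\ref{thm:lower} with $\tau=\min\{\Delta/64,4\eps/g\}$ gives $N^{\rm all}>\frac G{64g}\sqrt{kD/R}$. Since $N^{\rm all}\ge N^{\rm out}$, it remains to bound $N^{\rm out}$ from below. This is a standard packing argument.

Let $(d,h)$ be either $(k,8\eps/B)$ or $(D,g)$, so that $8\eps/B\le h\le g$. Fix a $d$-dimensional subspace $E$, and let $v$ be uniform on its sphere of radius $B$. Give every sample the loss $g\dist(\theta,E)$. Add $\frac{hN}n\|\theta-v\|$ to $n=\lceil2hN/G\rceil$ of them. The sample losses are $G$-Lipschitz. Their average is a valley, with $\cV=E$ in the first case and $\cV=\{v\}$ in the second.

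By Lemma~\ref{lem:cap}, a fixed point lies within $B/2$ of $v$ with probability at most $e^{-3d/8}$. Suppose $N\le\frac G{8h}\sqrt{d/R}$. Then $n\le\frac12\sqrt{d/R}$, because $d\ge16$ and $R\le1$. By Lemma~\ref{lem:pack}, a private output lies within $B/2$ of $v$ with probability less than $1/2$. Its average excess risk is then at least $hB/4>\eps$. Hence $N^{\rm out}>\frac G{8h}\sqrt{d/R}$ in both cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kappa}]
Use the family of Theorem~\ref{thm:lower} with
\[
L=\lceil2C\ell\rceil,\quad k=2^{14}L^4,\quad g=L^2\sigma\sqrt D,\quad B=\frac g{2\mu k^{3/2}},\quad\tau=\frac{4g}M .
\]
The conditions on $N$ and $\mu$ in that theorem hold with equality. For large $C_1$, the hypotheses give $g\le G/8$, $D\ge2^{12}k^4\ln(8kT)$ and $\kappa\ge512k^3$. The last inequality is equivalent to $\tau\le\Delta/64$. The smoothness is $M/2+\mu\le M$. The resulting lower bound is $g^2/(8\mu k^3)=\Omega\big(D\sigma^2/(\mu L^8)\big)$.

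For the upper bound put $\eps=kg^2/M$. Then $g\tau/4\le\eps\le gB$, so each loss in the family is a $(k,g,\eps)$-valley. Also $2kGB/\eps\le DG/g\le N^2$, so \eqref{eq:L} holds. Finally,
\[
L^2\sigma=g/\sqrt D\le g/\sqrt\kappa=\sqrt{\mu\eps/k}.
\]
Proposition~\ref{prop:hidden} gives $\EER\le\eps=O(L^8D\sigma^2/M)$.
\end{proof}

\subsection{Stochastic Gradients}\label{app:sgd}

Take $\mu=0$ and condition on the past. In units of the clipping norm, one step releases $\cN(0,s^2I)$ on $S_0$. On $S_U$ it releases $\cN(Kv,s^2I)$, where $\|v\|\le1$ and $K\sim\operatorname{Bin}(n,q)$.

Let $p=\Pr[K=1\mid K\le1]\le nq$. Split the mixture into the part with $K\le1$ and its remaining components. Use convexity of the divergence, and bound the first part by its $\chi^2$-divergence. For $s\ge1$ this gives
\[
\KL\le p^2\big(e^{1/s^2}-1\big)+\frac{\E[K^2\mathbf 1_{K\ge2}]}{2s^2}
\le\frac{2n^2q^2}{s^2}+\frac{\E[K(K-1)]}{s^2}\le\frac{3n^2q^2}{s^2}.
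\]
By the chain rule, the whole transcript has divergence at most $n^2R/2$ when $6\sum_tq_t^2/s_t^2\le R$. That is the only consequence of privacy used in Lemma~\ref{lem:pack}, so the proof of Theorem~\ref{thm:lower} applies unchanged.

\end{document}
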